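\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{A short proof of the infimum convolution inequalities\\ for exponential and symmetric log-concave product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Ma{\l}ogrosz's theorem that the one-sided and the symmetric exponential distributions satisfy the infimum convolution inequality (IC) with constant $2$ and fail it with constant $1$. After the substitution $F(x)=\sin^2u$, where $F$ is the distribution function, the inequality follows from the Pr\'ekopa--Leindler inequality and the addition formula for the sine. The same substitution and Jensen's inequality give IC for symmetric log-concave product measures with full-dimensional support, with constant $4$ in place of $9.61929\ldots$. We also obtain Talagrand's two level concentration inequality with constants $4$ and $4\sqrt2$.
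\end{abstract}

\textbf{Keywords} property $(\tau)$, infimum convolution, Pr\'ekopa--Leindler inequality, log-concave measures

\section{Introduction}

B.~Maurey \cite{Mau} devised property $(\tau)$ in order to give a short proof of Talagrand's concentration inequality \cite{Tal} for the product exponential measure. R.~Lata{\l}a and J.O.~Wojtaszczyk \cite{LW} noticed that the Cram\'er transform bounds every admissible convex cost, and showed that for symmetric log-concave product measures this bound is attained up to a universal dilation. The dilation factor is the constant $\beta$ in the inequality $\mathrm{IC}(\beta)$ (see Definition \ref{d:ic}). M.~Ma{\l}ogrosz \cite{Mal} proved that the one-sided and the symmetric exponential distributions satisfy $\mathrm{IC}(2)$ and fail $\mathrm{IC}(1)$. From this he derived $\mathrm{IC}(9.61929\ldots)$ for symmetric log-concave product measures with full-dimensional support, and Talagrand's inequality with constants $C_1=4$, $C_2=8$.

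The purpose of this note is to simplify the proofs of these four results. The three positive ones come from a single statement, Lemma \ref{l:main}, which is the Pr\'ekopa--Leindler inequality for the density $\prod_i\sin 2u_i$ on $(0,\pi/2)^n$, written in other coordinates.

\begin{itemize}
\item Theorem \ref{t:exp} is $\mathrm{IC}(2)$ for both exponential distributions. The proof in \cite{Mal} rests on Maurey's argument, in which two monotone rearrangements and a midpoint corrected by the cost lead to a differential inequality for that cost. The symmetric case is then reached by convolution. Here one trigonometric identity replaces these steps, and it gives the larger cost $2\ln\cosh(x/4)$.
\item Theorem \ref{t:low} excludes $\mathrm{IC}(1)$ without the numerical integration used in \cite{Mal}. It also shows that $2$ is the best constant in the one-sided case.
\item Theorem \ref{t:lc} is the log-concave result, with constant $4$. One application of Jensen's inequality replaces the isotropic normalization, the Hensley-type bound, the three estimates of Cram\'er transforms and the division into cases of \cite{Mal}.
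\item Theorem \ref{t:tal} is Talagrand's inequality with $C_1=4$, $C_2=4\sqrt2$.
\end{itemize}

Several ingredients are borrowed. Deducing property $(\tau)$ from the Pr\'ekopa--Leindler inequality is Maurey's method for the Gaussian measure \cite[Theorem 2 and Remark 1]{Mau}, developed further in \cite{BL00}. The implication from $(\tau)$ to the Poincar\'e inequality, which underlies Theorem \ref{t:low}, is also his \cite[Corollary 3]{Mau}. The monotone transport from the exponential measure and its concavity are used as in \cite{LW,Mal}, and the passage from $(\tau)$ to concentration follows \cite[Proposition 2.4]{LW}. What we have not seen elsewhere is the use of the substitution $F(x)=\sin^2u$ in this problem, and the second estimate of Lemma \ref{l:T}. Beyond textbook facts, the only result used without proof is Borell's description of log-concave measures by their densities.

\subsection{Notation}

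All measures $\mu$ are probability measures. As in \cite{Mal}, the functions and sets that appear are taken to be Lebesgue measurable. (For infimum convolutions of Borel functions and sums of Borel sets this is automatic.)

\begin{itemize}
\item $\ov\mu$ is the law of $X-X'$, where $X,X'$ are independent with law $\mu$, and $\mu^n$ is the $n$-fold product of $\mu$.
\item $\nu_+$ has density $e^{-x}$ on $(0,\infty)$, and $\nu=\ov{\nu_+}$ has density $\frac12e^{-|x|}$ on $\R$.
\item A measure $\mu$ on $\R$ is \emph{regular} if it has a density $g_\mu$ that is positive and continuous on an open interval $J_\mu$ and vanishes outside it. We then write $F_\mu(x)=\mu(-\infty,x]$ and
\[
\ell_\mu(x)=\ln\frac{F_\mu(x)}{1-F_\mu(x)},\qquad x\in J_\mu .
\]
\item $w(x)=2\ln\cosh(x/4)$. This function is even and increases on $[0,\infty)$.
\item $B_p^n$ is the closed unit ball of the $p$-norm on $\R^n$, and $a\wedge b=\min\{a,b\}$.
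\end{itemize}

\section{Preliminaries}

\subsection{Infimum convolution and property $(\tau)$}

\begin{defi}[Property $(\tau)$, \cite{Mau}]
Given $W\colon\R^n\to[0,\infty]$ and $f\colon\R^n\to\R$, put
\[
(W\ic f)(x)=\inf_y\{W(x-y)+f(y)\}.
\]
The pair $(\mu,W)$ has property $(\tau)$ if, whenever $f$ is bounded,
\begin{equation}\label{e:tau}
\int e^{W\ic f}\,d\mu\int e^{-f}\,d\mu\le1 .
\end{equation}
\end{defi}

Inequality \eqref{e:tau} then holds for all $f\ge0$ as well: apply it to $f\wedge N$, use $W\ic(f\wedge N)\ge(W\ic f)\wedge N$, and let $N\to\infty$.

We need only the following elementary case of the Pr\'ekopa--Leindler inequality \cite{Lei,Pre}. We recall its standard proof so that the whole argument is on the page.

\begin{prop}\label{p:PL}
Let $\varphi,\psi,\rho\colon\R^n\to[0,\infty)$ be bounded functions with bounded supports. If $\varphi(u)\psi(v)\le\rho(\frac{u+v}2)^2$ for all $u,v$, then $\int\varphi\int\psi\le(\int\rho)^2$.
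\end{prop}

\begin{proof}
After decreasing $\varphi,\psi$ and increasing $\rho$ on null sets, we may assume that all three are Borel. Let $n=1$. By homogeneity we may take $\sup\varphi=\sup\psi=1$. Fix $0<t<1$ and nonempty compact sets $K\subset\{\varphi>t\}$, $L\subset\{\psi>t\}$. The set $\{\rho>t\}$ contains $\frac12(K+\min L)$ and $\frac12(\max K+L)$, which have only one common point. So its length is at least the mean of the lengths of $\{\varphi>t\}$ and $\{\psi>t\}$. Integration in $t$ gives $\int\rho\ge\frac12(\int\varphi+\int\psi)\ge(\int\varphi\int\psi)^{1/2}$. For $n>1$, the case just proved shows that integrating out the last variable preserves the hypothesis, and induction applies.
\end{proof}

\subsection{The Cram\'er transform and IC}

For a measure $\mu$ on $\R^n$ let
\[
M_\mu(s)=\int e^{\langle s,x\rangle}d\mu(x),\qquad \Lambda_\mu=\ln M_\mu,\qquad \Lambda_\mu^*(x)=\sup_s\{\langle s,x\rangle-\Lambda_\mu(s)\}.
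\]
The Cram\'er transform $\Lambda^*_\mu$ of a product measure is the sum of the transforms of its factors. If $\mu$ is symmetric, then $\Lambda_\mu^*$ is even, convex, nonnegative and zero at the origin, hence nondecreasing along rays. In this case $\Lambda_{\ov\mu}=2\Lambda_\mu$, so
\begin{equation}\label{e:sym}
\Lambda^*_{\ov\mu}(x)=2\Lambda^*_\mu(x/2)\le\Lambda_\mu^*(x).
\end{equation}

\begin{defi}[Infimum convolution inequality]\label{d:ic}
Let $\beta>0$. We say that $\mu$ satisfies $\mathrm{IC}(\beta)$ when $(\mu,\Lambda^*_{\ov\mu}(\cdot/\beta))$ has property $(\tau)$.
\end{defi}

The condition weakens as $\beta$ grows. This is the normalization of \cite{Mal}; in \cite{LW} the measure is symmetric and the cost is $\Lambda_\mu^*(\cdot/\beta)$.

\section{Results}

\subsection{IC for exponential distributions}

We begin with \cite[Theorem 2]{Mal}.

\begin{theo}\label{t:exp}
Both $\nu_+$ and $\nu$ satisfy $\mathrm{IC}(2)$.
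\end{theo}

This theorem, like Theorems \ref{t:lc} and \ref{t:tal}, rests on the following lemma.

\begin{lem}\label{l:main}
Let $\mu_1,\dots,\mu_n$ be regular measures on $\R$, and let $W_i\colon\R\to[0,\infty]$ satisfy
\begin{equation}\label{e:hyp}
W_i(x-y)\le w\big(\ell_{\mu_i}(x)-\ell_{\mu_i}(y)\big)\qquad\text{for }x,y\in J_{\mu_i}.
\end{equation}
Put $\mu=\mu_1\otimes\dots\otimes\mu_n$ and $W(x)=\sum_iW_i(x_i)$. Then $(\mu,W)$ has property $(\tau)$.
\end{lem}

\begin{proof}
The map $S_i(u)=F_{\mu_i}^{-1}(\sin^2u)$ carries the density $\sin2u$ on $(0,\pi/2)$ to $\mu_i$, and $\ell_{\mu_i}(S_i(u))=2\ln\tan u$. Thus \eqref{e:hyp} reads
\begin{equation}\label{e:trig}
e^{W_i(S_i(u)-S_i(v))}\le\cosh^2\Big(\frac12\ln\frac{\tan u}{\tan v}\Big)=\frac{(\tan u+\tan v)^2}{4\tan u\tan v}=\frac{\sin^2(u+v)}{\sin2u\,\sin2v}.
\end{equation}
On the cube $(0,\pi/2)^n$ put $S(u)=(S_1(u_1),\dots,S_n(u_n))$ and, for a bounded function $f$,
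\[
\rho(u)=\prod_i\sin2u_i,\qquad \varphi(u)=e^{(W\ic f)(S(u))}\rho(u),\qquad \psi(u)=e^{-f(S(u))}\rho(u).
\]
Extend these three functions by zero. They are bounded, because $W(0)=0$ gives $W\ic f\le f$. For $u,v$ in the cube, the definition of $W\ic f$ and \eqref{e:trig} yield
\[
\varphi(u)\psi(v)\le e^{W(S(u)-S(v))}\rho(u)\rho(v)\le\rho\Big(\frac{u+v}2\Big)^2 .
\]
By Proposition \ref{p:PL}, $\int\varphi\int\psi\le1$, and this is \eqref{e:tau}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
We have $\ell_\mu'=g_\mu/(F_\mu(1-F_\mu))$, while $g_{\nu_+}=1-F_{\nu_+}$ on $(0,\infty)$ and $g_\nu=F_\nu\wedge(1-F_\nu)$. Hence
\begin{equation}\label{e:ell}
\ell'_{\nu_+}\ge1,\qquad 1\le\ell_\nu'\le2 .
\end{equation}
By Lemma \ref{l:main}, both $(\nu_+,w)$ and $(\nu,w)$ have property $(\tau)$.

It remains to compare the costs. We have $\Lambda_\nu(s)=-\ln(1-s^2)$ for $|s|<1$, so $\Lambda_\nu'(\tanh\frac\theta2)=\sinh\theta$. As $(\Lambda_\nu^*)'$ is the inverse function of $\Lambda_\nu'$,
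\[
(\Lambda_\nu^*)'(x)=\tanh\big(\tfrac12\operatorname{arsinh}x\big)\le\tanh(x/2)\qquad\text{for }x\ge0 .
\]
Integrating, we get $\Lambda^*_\nu(x/2)\le w(x)$. This proves both claims, since $\ov{\nu_+}=\nu$ and $\Lambda^*_{\ov\nu}\le\Lambda^*_\nu$ by \eqref{e:sym}.
\end{proof}

The following lower bounds contain \cite[Theorem 3]{Mal}. They reflect the classical fact that both exponential distributions have Poincar\'e constant $4$ (cf.\ \cite{BL97}).

\begin{theo}\label{t:low}
If $\nu_+$ satisfies $\mathrm{IC}(\beta)$, then $\beta\ge2$. If $\nu$ satisfies $\mathrm{IC}(\beta)$, then $\beta\ge\sqrt2$. In particular $\mathrm{IC}(1)$ fails for both.
\end{theo}

\begin{proof}
Let $\mu=\nu_+$, $k=1$, or $\mu=\nu$, $k=2$, so that $\Lambda_{\ov\mu}(s)=-k\ln(1-s^2)$ for $|s|<1$. Suppose that $(\mu,W)$ has property $(\tau)$, where $W=\Lambda^*_{\ov\mu}(\cdot/\beta)$. If $f$ is convex and differentiable, then
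\[
(W\ic f)(x)\ge\inf_z\{W(z)+f(x)-f'(x)z\}\ge f(x)-\Lambda_{\ov\mu}(\beta f'(x)).
\]
Take $f=\varepsilon h$, where $h\ge0$ is convex, differentiable and Lipschitz. As $\varepsilon\downarrow0$, \eqref{e:tau} gives
\[
1\ge\int e^{\varepsilon h}(1-\varepsilon^2\beta^2h'^2)^k\,d\mu\int e^{-\varepsilon h}d\mu
=1+\varepsilon^2\Big(\operatorname{Var}_\mu h-k\beta^2\int h'^2d\mu\Big)+O(\varepsilon^3).
\]
The expansion is valid because $h$ grows at most linearly. Hence $\operatorname{Var}_\mu h\le k\beta^2\int h'^2d\mu$.

Fix $0<t<\frac12$. Let $h(x)=e^{tx}$ for $x\le N$, continued by its tangent line for $x>N$. Letting $N\to\infty$, we obtain by monotone convergence
\[
M_\mu(2t)-M_\mu(t)^2\le k\beta^2t^2M_\mu(2t).
\]
As $t\uparrow\frac12$, $M_\mu(2t)\to\infty$ while $M_\mu(t)$ stays bounded. Therefore $k\beta^2\ge4$.
\end{proof}

\subsection{IC for log-concave distributions}

By Borell's theorem \cite{Bor}, a measure whose support lies in no proper affine subspace is log-concave exactly when it has a density $e^{-V}$ with $V\colon\R^n\to(-\infty,\infty]$ convex. The next result contains \cite[Theorem 4]{Mal}.

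\begin{theo}\label{t:lc}
Let $\mu$ be a symmetric log-concave product measure on $\R^n$ with full-dimensional support. Then $\mu$ satisfies $\mathrm{IC}(4)$.
\end{theo}

A measure on $\R$ with a log-concave density is regular, so we only have to check \eqref{e:hyp}. The next lemma does this.

\begin{lem}\label{l:T}
Let $\mu$ be a measure on $\R$ with an even log-concave density $g$, and let $T=F_\mu^{-1}\circ F_\nu$. For every $a\ge0$,
\begin{enumerate}
\item $|T(x)-T(y)|\le4T(a)$ whenever $|x-y|=4a$;
\item $\Lambda^*_\mu(T(a)/2)\le\ln\cosh a$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $T\colon\R\to J_\mu$ is an odd increasing $C^1$ bijection that carries $\nu$ to $\mu$. For $x\ge0$ we have $\mu[T(x),\infty)=\frac12e^{-x}$, and so
\[
T'(x)=\frac{e^{-x}}{2g(T(x))}=\int_0^\infty\frac{g(T(x)+r)}{g(T(x))}\,dr .
\]
Since $g$ is nonincreasing on $[0,\infty)$, the first expression shows that $e^xT'(x)$ is nondecreasing there. Since $g$ is log-concave, the second shows that $T'$ is nonincreasing there. As $T'$ is even, its integral over an interval of length $4a$ is at most $2T(2a)\le4T(a)$. This is part 1.

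The two monotonicity properties also give
\[
T'(x+z)\ge T'(x+|z|)\ge e^{-|z|}T'(x)\qquad\text{for }x\ge0,\ z\in\R .
\]
Integration over $x\in[0,a]$ yields $T(z+a)-T(z)\ge e^{-|z|}T(a)$. The function $T$ is odd and Lipschitz, so $\int T\,d\nu=0$. Also $\int e^{-|z|}d\nu(z)=\frac12$. Therefore
\[
\int T(z+a)\,d\nu(z)\ge T(a)/2 .
\]
Now shift the variable by $a$ in $M_\mu(s)=\int e^{sT}d\nu$ and apply Jensen's inequality, as in the usual change of measure argument. Since $\int(|z+a|-|z|)\,d\nu(z)=a+e^{-a}-1$, we get for $s\ge0$
\[
\Lambda_\mu(s)=\ln\int e^{sT(z+a)-|z+a|+|z|}\,d\nu(z)\ge s\,\frac{T(a)}2-(a+e^{-a}-1).
\]
As $\Lambda_\mu$ is even, only $s\ge0$ matters in the supremum defining $\Lambda_\mu^*(T(a)/2)$. Hence
\[
\Lambda_\mu^*(T(a)/2)\le a+e^{-a}-1=\int_0^a(1-e^{-r})\,dr\le\int_0^a\Big(1-\frac{e^{-r}}{\cosh r}\Big)dr=\ln\cosh a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lc}]
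Write $\mu=\mu_1\otimes\dots\otimes\mu_n$. Each $\mu_i$ has an even log-concave density. Fix $i$ and let $T$ be the map of Lemma \ref{l:T} for $\mu_i$. For $x,y\in\R$ and $a=|x-y|/4$, that lemma and \eqref{e:sym} give
\[
\Lambda^*_{\ov{\mu_i}}\Big(\frac{T(x)-T(y)}4\Big)\le2\Lambda^*_{\mu_i}\Big(\frac{T(a)}2\Big)\le w(x-y)\le w\big(\ell_\nu(x)-\ell_\nu(y)\big),
\]
where the last step uses \eqref{e:ell}. Since $\ell_\nu=\ell_{\mu_i}\circ T$ and $T$ maps onto $J_{\mu_i}$, this is \eqref{e:hyp} for $W_i=\Lambda^*_{\ov{\mu_i}}(\cdot/4)$. Lemma \ref{l:main} now gives property $(\tau)$ with the cost $\sum_iW_i(x_i)=\Lambda^*_{\ov\mu}(x/4)$.
\end{proof}

\subsection{Talagrand's two level concentration inequality}

The last result is \cite[Theorem 5]{Mal} with $4\sqrt2$ in place of $8$.

\begin{theo}\label{t:tal}
Put $C_1=4$ and $C_2=4\sqrt2$. If $A\subset\R^n$ is a Borel set and $\nu^n(A)=\nu(-\infty,x]$ for some $x\in\R$, then
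\[
\nu^n\big(A+C_1tB_1^n+C_2\sqrt t\,B_2^n\big)\ge\nu(-\infty,x+t]\qquad\text{for all }t\ge0 .
\]
\end{theo}

\begin{proof}
Let $t>0$ and $W(z)=\sum_iw(z_i)$. By \eqref{e:ell} and Lemma \ref{l:main}, $(\nu^n,W)$ has property $(\tau)$. If $W(z)\le2t$, then the numbers $t_i=w(z_i)/2$ have sum at most $t$, and
\[
|z_i|=4\operatorname{arcosh}e^{t_i}=4t_i+4\ln\big(1+\sqrt{1-e^{-2t_i}}\big)\le4t_i+4\sqrt{2t_i}.
\]
Thus $z$ belongs to $D=C_1tB_1^n+C_2\sqrt t\,B_2^n$.

Let $f=0$ on $A$ and $f=2t$ elsewhere. Then $W\ic f\ge0$ everywhere, and $W\ic f\ge2t$ outside $A+D$. With $p=\nu^n(A)$ and $q=\nu^n(A+D)$, inequality \eqref{e:tau} gives
\[
\big(q+e^{2t}(1-q)\big)\big(p+e^{-2t}(1-p)\big)\le1,\qquad\text{that is,}\qquad e^{2t}p(1-q)\le q(1-p).
\]
If $q=1$ we are done. Otherwise write $q=F_\nu(y)$. The last inequality says that $\ell_\nu(y)\ge\ell_\nu(x)+2t$, and \eqref{e:ell} forces $y\ge x+t$.
\end{proof}

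\begin{thebibliography}{9}

\bibitem{BL97} S.G.~Bobkov and M.~Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields 107 (1997), 383--400.

\bibitem{BL00} S.G.~Bobkov and M.~Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. 10 (2000), 1028--1052.

\bibitem{Bor} C.~Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. 6 (1975), 111--136.

\bibitem{LW} R.~Lata{\l}a and J.O.~Wojtaszczyk, \emph{On the infimum convolution inequality}, Studia Math. 189 (2008), 147--187.

\bibitem{Lei} L.~Leindler, \emph{On a certain converse of H\"older's inequality II}, Acta Sci. Math. (Szeged) 33 (1972), 217--223.

\bibitem{Mal} M.~Ma{\l}ogrosz, \emph{On the infimum convolution inequalities with improved constants}, arXiv:1801.07952 (2018).

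\bibitem{Mau} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. 1 (1991), 188--197.

\bibitem{Pre} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Tal} M.~Talagrand, \emph{A new isoperimetric inequality and the concentration of measure phenomenon}, Lecture Notes in Math. 1469, Springer, Berlin (1991), 94--124.

\end{thebibliography}
\end{document}
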